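# The Minimax Cost of a Boundary for General Curve Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard boundary corrections assume that the curve is locally close to a polynomial, and they restore the interior rate of convergence. We ask whether a boundary can always be corrected, and at what cost. Consider regression with uniform design over any bounded, convex, translation invariant class of continuous curves. Suppose that mean squared error $O(n^{-r})$ is attainable at an interior point from the data within distance $n^{-w}$, where $0<r<1$ and $0\le w\le 1-r$. We show that the minimax risk at an endpoint is at most of order $n^{-\rho}$ up to logarithms, where $\rho=\max\{0,1-(1-r)/(r+w)\}$, and that no larger exponent holds for all such classes. The interior rate is guaranteed exactly when $w=1-r$. The loss of rate disappears when the risk is averaged over the position of the boundary. For Gaussian errors of known variance, every estimator, on any covariate space, has an explicit one-sided version whose averaged risk is at most the mean of its integrated risks at the smaller sample sizes. The resulting factor $1/(1-r)$ is best possible in the white noise model.

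## 1 Introduction

A smoother that works well in the interior of the design usually needs repair near an endpoint, where the data lie on one side only. Many repairs are known. Gasser and Müller (1979) use boundary kernels, Rice (1984) combines two bandwidths, and Fan and Gijbels (1992) show that the local linear fit repairs itself. Cheng, Fan and Marron (1993, 1997) ask for the best constant at an endpoint. They single out the triangular weight, and find a risk constant four times the interior one. Gao (2018) obtains the minimax linear kernel for the second order Hölder class. Armstrong and Kolesár (2020) show that the triangular local linear fit is at least 97% efficient among linear estimators over second order Taylor and Hölder classes. Imbens and Wager (2019) compute minimax linear weights for a given design. Bertin and Klutchnikoff (2026) treat densities on singular domains, where the geometry can slow the rate. All of this work rests on local polynomial approximation. At an ordinary boundary its conclusion is that the constant changes and the rate does not.

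This article determines how far that conclusion is a general law. We assume that the curve can be estimated well in the interior, for whatever reason, and deduce what can be done at a boundary. There are two main results.

The first concerns a prescribed endpoint. For bounded, convex, translation invariant classes on the line, Theorem 2 gives the exact worst case rate exponent there. The interior rate always survives if it can be attained from the shortest possible window. Otherwise the equivalent of up to half a derivative may be lost, whatever estimator is used.

The second concerns the risk averaged over the position of the boundary, with Gaussian errors of known variance. Theorem 3 corrects an arbitrary estimator, linear or not, with a finite sample bound and no assumption on the regression function. An integrated risk $An^{-r}$ becomes at most $An^{-r}/(1-r)$ asymptotically.

Section 2 sets up the endpoint problem. Section 3 corrects a general linear smoother, and section 4 derives the minimax rates. Arbitrary estimators are treated in section 5. In section 6 we show that the factor $1/(1-r)$ cannot be improved in white noise. In section 7 we find, for the same model and averaged risk, the efficiency of the local linear fit among all estimators over a Sobolev ball. The longer proofs are in the appendix.

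The methods come from filtering and information theory. Curves that are approximately reproduced by a filter are studied by Juditsky and Nemirovski (2009), who treat two-sided and one-sided reproduction as separate hypotheses. Ostrovsky, Harchaoui, Juditsky and Nemirovski (2016) use one-sided filters for sums of harmonics. We know of no earlier sharp relation between the two hypotheses. For Bayes estimators in white noise, the identities of Duncan (1970) and Guo, Shamai and Verdú (2005) show that the filtering error is the average of the smoothing error over lower signal-to-noise ratios. Weissman (2010) extends this to a misspecified prior, and No and Weissman (2014) relate minimax filtering to channel capacity. Theorem 3 is a counterpart of these identities for regression samples and arbitrary estimators.

## 2 Interior and Endpoint Risks

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $E(Y|X)=m(X)$ and $\mathrm{Var}(Y|X)\le1$. We wish to estimate $m(0)$.

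**Definition 1** *A nonempty class $\mathcal F$ of continuous functions on $\mathbb R$ is homogeneous if it is convex, its members are bounded by one in absolute value, and it contains every translate of each member.*

Bounded Hölder classes are homogeneous. So are bounded classes of slowly modulated seasonal curves with given frequencies, and many classes with no description in terms of derivatives.

We compare two minimax mean squared errors. In both, the infimum is over all estimators, and the supremum is over $m\in\mathcal F$ and all error laws allowed above.

- The interior risk $R(n,H)$ has $X$ uniform on $[-1,1]$, and the estimator sees only the pairs with $|X_i|\le H$.
- The endpoint risk $R_0(n)$ has $X$ uniform on $[0,1]$.

Our only assumption on the difficulty of $\mathcal F$ is

(A) $R(n,n^{-w})=O(n^{-r})$, where $0<r<1$ and $0\le w\le1-r$.

The window holds about $n^{1-w}$ observations. Thus $w=1-r$ gives the shortest window from which even an unknown constant can be estimated at this rate. Hölder classes satisfy (A) with this value. The case $w=0$ places no restriction on the window.

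For a kernel $K$ write
$$Kf(x)=\int K(u)f(x+u)\,du,\qquad K^\sharp(\xi)=\int K(u)e^{i\xi u}\,du .$$
The following reduction to linear smoothers is due in essence to Ibragimov and Khas'minskii (1985) and Donoho (1994).

**Lemma 1** *Let $\mathcal F$ be homogeneous, $H\le 1$ and $b\ge4R(k,H)^{1/2}$. There is a kernel $K$ supported in $[-H,H]$ with $\int K^2\le kb^2$ and $\|f-Kf\|_\infty\le b$ for every $f\in\mathcal F-\mathcal F$.*

*Proof.* We use Le Cam's two-point bound. Suppose two members of $\mathcal F$ differ by $f$, and the two laws of the data under standard normal errors have Kullback–Leibler divergence at most $1/4$. Then the minimax risk is at least $f(0)^2/16$.

Let $\|\cdot\|$ be the norm of $L^2[-H,H]$. It follows that $|f(0)|\le b$ when $\|f\|\le k^{-1/2}$. The set $\mathcal F-\mathcal F$ is convex and symmetric, so scaling gives $f(0)-b\sqrt k\|f\|\le b$ throughout it. That is,
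$$\sup_f\ \min_{\|K\|\le b\sqrt k}\{f(0)-Kf(0)\}\le b .$$
The ball of kernels is weakly compact and the expression is affine in each argument. By the minimax theorem one $K$ serves for all $f$. Symmetry and translation invariance finish the proof. ∎

## 3 Boundary Correction of Linear Smoothers

A classical boundary kernel matches the moments of the interior kernel. This is not enough for the kernel of Lemma 1, whose small bias need not come from moments. We need a one-sided kernel that has small bias on every bounded curve on which $K$ has uniformly small bias.

**Theorem 1** *Let $K$ be a real kernel supported in $[-H,H]$, and let $s\ge\max(3,H\int K^2)$.*

*(i) Let $0<b\le1$ and $\ell=\lceil\log_2(s/b)\rceil$. There is a real kernel $G$ supported in $[0,H]$ such that*
$$H\int G^2\le Cs\ell^6,\qquad |f(0)-Gf(0)|\le Cb\,s^{1/2}\ell^{7/2}$$
*for every continuous $f$ with $\|f\|_\infty\le1$ and $\|f-Kf\|_\infty\le b$. The constant $C$ is absolute.*

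*(ii) There is a real kernel $G$ supported in $[0,H]$ such that*
$$H\int G^2\le C_s,\qquad |f(0)-Gf(0)|\le C_s\|f-Kf\|_\infty$$
*for every bounded continuous $f$. The constant $C_s$ depends only on $s$.*

**Remark 3.1.** The number $s$ compares the variance of the smoother with that of a plain average over the same window. It is bounded for rescalings of a fixed kernel. In general, part (i) keeps the variance up to logarithms and multiplies the squared bias by about $s$.

**Remark 3.2.** The theorem is deterministic, so it applies equally to kernel estimators of a bounded density.

## 4 Minimax Rates at an Endpoint

Put
$$\rho=\max\Big\{0,\ 1-\frac{1-r}{r+w}\Big\}. \tag{1}$$
Then $\rho=r$ if $w=1-r$, and $\rho<r$ otherwise.

**Theorem 2** *Let $0<r<1$ and $0\le w\le1-r$.*

*(i) Every homogeneous class satisfying (A) has $R_0(n)=O(n^{-\rho}\log^7n)$. If $w=1-r$, then $R_0(n)=O(n^{-r})$.*

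*(ii) For each $\rho'>\rho$ there are a homogeneous class satisfying (A) and a constant $c>0$ such that $R_0(n)\ge cn^{-\rho'}$ for all large $n$.*

**Remark 4.1.** Write $r=2\beta/(2\beta+1)$ and $w=a(1-r)$. Then
$$\rho=\frac{2\gamma_0}{2\gamma_0+1},\qquad \gamma_0=\Big(\beta-\frac{1-a}2\Big)_+ . \tag{2}$$
So a boundary costs at most $(1-a)/2$ derivatives. With no restriction on the window, the interior exponent $4/5$ guarantees the endpoint exponent $3/4$ and no more. An interior exponent $r\le1/2$ then guarantees no positive endpoint exponent.

**Remark 4.2.** The classes in part (ii) are built for the purpose. Their members have a peak too narrow for local averaging, together with faint oscillations on one side from which its height can be read. A single linear smoother reads these oscillations wherever they occur. At an endpoint they may fall outside the design.

## 5 Boundary Correction of Arbitrary Estimators

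The loss in Theorem 2 arises when the boundary falls at a special point of the curve. We now average over its position, and drop linearity, convexity and translation invariance.

Let $X$ have any distribution on any measurable space. Let $Y=m(X)+\sigma\varepsilon$, where $\sigma$ is known and $\varepsilon$ is standard normal and independent of $X$. For $k\ge0$ let $\hat m_k$ be any estimator based on $k$ observations, with $\hat m_0$ a fixed guess. Its integrated risk is
$$M_k(m)=E\{\hat m_k(X)-m(X)\}^2,$$
where $X$ is independent of the sample.

Order the $n$ observations by any rule that uses only the covariates, for instance so that $g(X_1)\le\dots\le g(X_n)$ for a given function $g$. An estimator of $m(X_i)$ is *one-sided* if it depends only on the covariates and on $Y_1,\dots,Y_i$. It therefore works at the edge of the region $\{g\le g(X_i)\}$ in which responses are available. On the line this is estimation at the last observed point.

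Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. For a permutation $\pi$ of $1,\dots,n$, let $\hat m_k^\pi$ be $\hat m_k$ computed from the pairs $(X_{\pi(j)},y_{\pi(j)})$, $j\le k$. Define probability densities on $\mathbb R^n$ by
$$q_\pi(y)=\prod_{k=0}^{n-1}\varphi_\sigma\big(y_{\pi(k+1)}-\hat m^\pi_k(X_{\pi(k+1)})\big),\qquad q=\frac1{n!}\sum_\pi q_\pi .$$
Products of this kind are used by Barron (1987) and Yang (2001). Let $Q_i(\cdot\,|\,y_1,\dots,y_{i-1})$ be the conditional distribution function of the $i$th coordinate under $q$. The corrected estimator is
$$\tilde m_i=Y_i-\sigma\,\Phi^{-1}\{Q_i(Y_i\,|\,Y_1,\dots,Y_{i-1})\}. \tag{3}$$
In words, we integrate out the responses beyond the boundary, and subtract from $Y_i$ its Rosenblatt (1952) residual on the normal scale.

**Theorem 3** *In the Gaussian model of this section, the one-sided estimator (3) satisfies, for every $n$ and every measurable $m$,*
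$$\frac1n\sum_{i=1}^nE\{\tilde m_i-m(X_i)\}^2\ \le\ \frac1n\sum_{k=0}^{n-1}M_k(m). \tag{4}$$
*In particular, let $\mathcal F$ be any class for which $\sup_{\mathcal F}M_k$ is finite for each $k$ and at most $(A+o(1))k^{-r}$, with $0<r<1$. Then the left side of (4) is at most $(A+o(1))n^{-r}/(1-r)$, uniformly over $\mathcal F$.*

**Remark 5.1.** The bound holds at each $m$ separately. Any adaptivity of the integrated risk, to unknown smoothness, sparsity or low dimensional structure, therefore passes to the boundary. The bound does not depend on the ordering, and so not on the shape of the boundaries. For $r=4/5$ the factor is five, close to the factor four of Cheng, Fan and Marron for local linear fits.

**Remark 5.2.** Estimator (3) uses the response at the boundary point and the covariates beyond it. It is explicit, but we make no claim that it is fast to compute. The risks $M_k$ are taken over the whole covariate space, which may be a space without boundary such as a torus.

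## 6 The Best Possible Constant

For lower bounds we use the white noise model with sample size $t>0$,
$$dY(x)=m(x)\,dx+t^{-1/2}dW(x),\qquad 0\le x\le1 .$$
An estimator $\hat m_t$ has risk $M_t(m)=E\int_0^1(\hat m_t-m)^2$. Families of estimators are assumed measurable in $t$. An estimator $\tilde m$ is one-sided if it is predictable in $x$, so that $\tilde m(x)$ uses only the data on $[0,x]$. Its risk at sample size $n$ is $B_n(m)=E\int_0^1(\tilde m-m)^2$. The corresponding minimax risks are $M_t(\mathcal F)$ and $B_n(\mathcal F)$.

Let $L_m=dP_m/dP_0$ be the likelihood ratio at sample size $n$. For a positive statistic $L$ with $E_0L\le1$, put $D(m,L)=E_m\log(L_m/L)$. The next theorem restates the identities cited in section 1 for arbitrary estimators. It shows that the analogue of (4) has an exact converse.

**Theorem 4** *For any function $\Delta:L^2[0,1]\to[0,\infty]$, the following are equivalent.*

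*(a) Some one-sided estimator has $B_n(m)\le\Delta(m)$ for all $m$.*

*(b) Some family $(\hat m_t)$ has $n^{-1}\int_0^nM_t(m)\,dt\le\Delta(m)$ for all $m$.*

*(c) Some $L$ as above has $2D(m,L)/n\le\Delta(m)$ for all $m$.*

*Consequently $B_n(\mathcal F)\le n^{-1}\int_0^nM_t(\mathcal F)\,dt$ for every class bounded in $L^2$.*

Let $\theta_1,\theta_2,\dots$ be the coefficients of $m$ in the real trigonometric basis, with $\theta_1=\int m$. Consider the Besov-type ball
$$\mathcal B_\beta=\Big\{m:\ \sum_{k\ge j}\theta_k^2\le\sum_{k\ge j}k^{-2\beta-1}\ \text{ for all }j\ge1\Big\}.$$

**Theorem 5** *Let $\beta>0$, $r=2\beta/(2\beta+1)$ and $A=\int_0^\infty(1+u^{2\beta+1})^{-1}du$. Then*
$$M_n(\mathcal B_\beta)\sim An^{-r},\qquad B_n(\mathcal B_\beta)\sim\frac{A}{1-r}\,n^{-r}.$$

Thus in white noise the factor $1/(1-r)$ cannot be reduced for any $r\in(0,1)$.

## 7 Relative Efficiency

We stay with the model and risks of section 6. Let $a_k=(2\pi\lfloor k/2\rfloor)^\beta$, and consider the periodic Sobolev ball
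$$\mathcal S_\beta=\Big\{m:\ |\theta_1|\le C_0,\ \sum a_k^2\theta_k^2\le C_0^2\Big\}.$$
For $\beta=2$ the second condition is $\int(m'')^2\le C_0^2$.

The local linear fit with triangular weight has equivalent kernel $K_0(u)=6(1-u)(1-2u)$ on $[0,1]$. At $x\ge1/n$ we apply it to the data on the left of $x$ with bandwidth $\min(h,x)$, where $h=\{480/(nC_0^2)\}^{1/5}$. For $x<1/n$ we estimate by zero.

**Theorem 6** *For $\beta>0$,*
$$B_n(\mathcal S_\beta)\sim\{(2\beta+1)C_0^2\}^{1/(2\beta+1)}\Big(\frac{2\beta}{\pi n}\Big)^{2\beta/(2\beta+1)} .$$
*The local linear fit has maximum risk $3\cdot15^{-1/5}C_0^{2/5}n^{-4/5}(1+o(1))$ over $\mathcal S_2$.*

The last constant is the one obtained by Cheng, Fan and Marron. On the sample size scale, the efficiency of their estimator among all one-sided estimators, linear or not, is therefore
$$\Big(\frac{5^{1/5}(4/\pi)^{4/5}}{3\cdot15^{-1/5}}\Big)^{5/4}=\frac{4\sqrt5}{3\pi}\approx0.949 .$$

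**Remark 7.1.** The first formula comes from Theorem 4 and the classical water-filling calculation. It is Pinsker's (1980) formula with $n$ replaced by $n/(2\beta+2)$. For this class and risk, a boundary multiplies the required sample size by $2\beta+2$.

## APPENDIX

We write $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$, so that $K$ acts on Fourier transforms as multiplication by $K^\sharp$. The symbol $\lesssim$ means inequality up to a constant. In subsection I this constant is absolute. Elsewhere it may depend on the fixed parameters.

### I. Proof of Theorem 1.

Rescale so that $H=1$. Call the rectangle $[j,j+1]\times[-1,1]$ of the complex plane, $j\in\mathbb Z$, *exceptional* if $|K^\sharp|>1/2$ somewhere on it. By Plancherel's theorem, $\int|K^\sharp(\xi+iy)|^2d\xi\lesssim s$ for $|y|\le2$. Also $|K^\sharp(\zeta)|^2$ is at most its mean over the unit disc about $\zeta$. Hence
$$\text{the number of exceptional rectangles is}\ \lesssim s. \tag{5}$$

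*Part (i).* Let $\Omega=\{\xi\in\mathbb R:|K^\sharp(\xi)|>1/2\}$, a bounded symmetric set. We first split $f$ into a part with frequencies in $\Omega$ and a small remainder.

Put $e=f-Kf$, so that $f=e+\sum_{j=1}^{\ell-1}K^je+K^\ell f$. Let $e_1$ and $f_1$ be the restrictions of $e$ and $f$ to $[-\ell-1,\ell+1]$. Then on $[-1,1]$,
$$f=e_1+g,\qquad g=\sum_{j=1}^{\ell-1}K^je_1+K^\ell f_1 .$$
Here $g$ is continuous and $\hat g$ is integrable. Define $g_1$ by $\hat g_1=\hat g1_\Omega$, and put $g_2=e_1+g-g_1$.

Outside $\Omega$ we have $|\hat g|\le2|K^\sharp|(|\hat e_1|+2^{-\ell}|\hat f_1|)$. Since $2^{-\ell}\le b$, both $\|e_1\|_2$ and $2^{-\ell}\|f_1\|_2$ are $\lesssim b\sqrt\ell$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$\|g_2\|_2\lesssim b\sqrt\ell,\qquad |g_2(0)|\lesssim b\sqrt{s\ell}. \tag{6}$$
On $\Omega$ we use $|K^\sharp|\le\sqrt{2s}\le s\le2^\ell$ to get
$$\|\hat g_1\|_1\lesssim\ell^{3/2}s^\ell\le e^{C\ell^2}. \tag{7}$$

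Next we construct a one-sided kernel whose response is very close to one on $\Omega$. The device is the outer function of classical prediction theory. Let $T=C_1\ell^2$, with $C_1$ a large absolute constant, and let $\Omega'$ be the $T$-neighbourhood of $\Omega$. By (5), $|\Omega'|\lesssim sT$.

Let $p\in L^2$ be the real even function with $p^\sharp=1_{\Omega'}$, and put $z=(2Tp1_{(0,\infty)})^\sharp$. Then $z$ lies in the Hardy space $H^2$ of the upper half-plane, and $\operatorname{Re}z=T1_{\Omega'}$ almost everywhere on the real line. So $\operatorname{Re}z\ge0$ in the half-plane, and $|1-e^{-z}|\le|z|$ there. By the Paley–Wiener theorem, $1-e^{-z}=G_0^\sharp$ for a function $G_0$ supported in $[0,\infty)$, with
$$\|G_0\|_2^2\le4T^2\|p\|_2^2\lesssim sT^3 .$$
It is real because $z(-\xi)=\overline{z(\xi)}$.

Set $G(u)=G_0(u)e^{-Tu^2/2}1_{[0,1]}(u)$, so that $\int G^2\lesssim s\ell^6$. With $Z$ standard normal, Parseval's identity gives, for $\xi\in\Omega$,
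$$\Big|1-\int_0^\infty G_0(u)e^{-Tu^2/2}e^{i\xi u}du\Big|=\big|Ee^{-z(\xi+\sqrt TZ)}\big|\le e^{-T}+P(|Z|>\sqrt T)\le2e^{-T/2}.$$
The part of the integral over $u>1$ is at most $\|G_0\|_2e^{-T/2}$ in modulus. By (7), for $C_1$ large enough,
$$|g_1(0)-Gg_1(0)|\le\|\hat g_1\|_1(2+\|G_0\|_2)e^{-T/2}\le2^{-\ell}\le b .$$
By (6), $|g_2(0)-Gg_2(0)|\le|g_2(0)|+\|G\|_2\|g_2\|_2\lesssim bs^{1/2}\ell^{7/2}$. Since $f=g_1+g_2$ on $[0,1]$, part (i) follows.

*Part (ii).* Fix $s$. Consider the entire functions $\zeta\mapsto1-K^\sharp(\zeta+x)$, for all real $x$ and all kernels on $[-1,1]$ with $\int K^2\le s$. They are locally uniformly bounded. By (5), each has modulus at least $1/2$ somewhere in a fixed interval $[-Cs,Cs]$. So every sequence of them has a subsequence converging locally uniformly to an entire function that is not identically zero. Arguing by contradiction, we obtain two facts.

1. The number of zeros of $1-K^\sharp$ in one rectangle is bounded in terms of $s$, by Hurwitz's theorem.
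2. There is $c_s>0$ such that each $\zeta$ with $|\operatorname{Im}\zeta|\le1/2$ is the centre of a circle, of radius less than $1/2$, on which $|1-K^\sharp|\ge c_s$.

Let $\zeta_1,\dots,\zeta_N$ be the zeros of $1-K^\sharp$ in the strip $|\operatorname{Im}\zeta|<1$, counted with multiplicity. They lie in exceptional rectangles, so $N\le C_s$. Put $G_j(u)=Ne^{-i\zeta_ju}1_{[0,1/N]}(u)$, so that $G_j^\sharp(\zeta_j)=1$. Define $G$ by
$$1-G^\sharp=\prod_{j=1}^N(1-G_j^\sharp),$$
with $G=0$ if $N=0$. Then $G$ is supported in $[0,1]$ and $\|G\|_2\le C_s$. It is real because the zeros are symmetric under $\zeta\mapsto-\bar\zeta$.

The function $\Psi=(1-G^\sharp)/(1-K^\sharp)-1$ is analytic in the strip. By fact 2 and the maximum principle, $|\Psi|\le C_s$ for $|\operatorname{Im}\zeta|\le1/2$. Outside the exceptional rectangles, $|\Psi|\le2|K^\sharp-G^\sharp|$. Hence $\int|\Psi(\xi+iy)|^2d\xi\le C_s$ for $|y|\le1/2$.

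By the Paley–Wiener theorem for a strip, $\Psi=\mu^\sharp$ with $\int|\mu(u)|^2e^{|u|/2}du\le C_s$, and so $\|\mu\|_1\le C_s$. As operators on bounded functions, $I-G=(I+\mu)(I-K)$. This proves part (ii). ∎

### II. Proof of Theorem 2.

*Part (i).* The class is bounded, so we may assume $\rho>0$. Let $k=\lceil n^{1/(r+w)}\rceil$ and $H=k^{-w}$. By (A), Lemma 1 applies with $b$ a constant multiple of $k^{-r/2}$. For the resulting kernel we may take $s$ of order $k^{1-r-w}$. Let $G$ be given by Theorem 1(i), which we apply to $f/2$ for $f\in\mathcal F-\mathcal F$.

Fix $m_0\in\mathcal F$ and estimate $m(0)$ by
$$m_0(0)+\frac1n\sum_{i=1}^nG(X_i)\{Y_i-m_0(X_i)\}.$$
With $f=m-m_0$, the bias is $Gf(0)-f(0)$. The variance is at most $5\int G^2/n$. So the risk is
$$\lesssim b^2s\ell^7+\frac{s\ell^6}{nH}\lesssim\Big(k^{1-2r-w}+\frac{k^{1-r}}n\Big)\log^7n\lesssim n^{-\rho}\log^7n .$$
If $w=1-r$, then $k=n$ and $s$ is bounded. Using Theorem 1(ii) instead removes the logarithms.

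*Part (ii).* Use the notation of (2). If $a=1$, a bounded Hölder class of order $\beta$ satisfies (A) and has $R_0(n)\ge cn^{-r}$, by the standard kernel and two-point bounds.

Now let $a<1$. It suffices to construct, for each $\gamma>\gamma_0$, a class satisfying (A) with $R_0(n)\ge cn^{-2\gamma/(2\gamma+1)}$. Choose $\alpha\in(a,1)$ and $\beta'$ with
$$\beta<\beta'<\gamma+(1-\alpha)/2, \tag{8}$$
and put $\delta=(\alpha-a)/2$. Below, $\Lambda$, $V$ and $V'$ are powers of $8$, and $\Lambda$ exceeds a large constant. Put $s_V=V^{1-\alpha}$ and
$$\mathcal V(\Lambda)=\{V:\Lambda^{\gamma/\beta'}\le V<\Lambda\},\qquad S(x)=\frac1\Lambda\int_\Lambda^{2\Lambda}\cos(\xi x)\,d\xi .$$
Note that $S(0)=1$ and $|xS(x)|\le2/\Lambda$.

*Step 1: sparse sets of frequencies.* Fix $\Lambda$ and divide $[\Lambda,2\Lambda]$ into $N=\lfloor\Lambda^{1-\alpha}\rfloor$ equal slots. Make the following choices independently.

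- Draw a uniform point from each slot.
- Give each slot at most one label. The label $V\in\mathcal V(\Lambda)\cup\{\Lambda\}$ has probability $c_0s_V/N$, where $c_0=(1-8^{\alpha-1})/2$. These probabilities sum to at most one.
- Draw fair bits $\eta_1,\dots,\eta_{N+1}$, and keep slot $j$ if $(\eta_j,\eta_{j+1})=(1,0)$.

Adjacent slots are never both kept, so the points of kept slots are at least $\Lambda^\alpha$ apart. Let $J_V=J_V(\Lambda)$ be the set of points of kept slots with label $V$, and put
$$D_V(x)=\frac4{c_0s_V}\sum_{\lambda\in J_V}\cos(\lambda x).$$

Then $ED_V=S$. The contributions of the even slots are independent, and so are those of the odd slots. Each contribution is $\lesssim1/s_V$, and their variances sum to $\lesssim1/s_V$. Also $s_V$ is at least a fixed positive power of $\Lambda$. By Bernstein's inequality, for a large $C$ and each $x$,
$$P\big\{|D_V(x)-S(x)|>C(\log\Lambda/s_V)^{1/2}\big\}\le\Lambda^{-4}.$$
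Take a union bound over the labels and over the multiples of $\Lambda^{-2}$ in $[-1,1]$. Fix an outcome for which none of these events occurs.

Then $1/2\le D_V(0)\le2$. Hence $|J_V|\lesssim s_V$, $\|D_V\|_\infty\le2$ and $\|D_V'\|_\infty\le4\Lambda$. Passing from the grid to the interval gives
$$\sup_{|x|\le1}|D_V(x)-S(x)|\lesssim(\log\Lambda/s_V)^{1/2}. \tag{9}$$

*Step 2: the curves.* Let $\psi$ be a real Schwartz function with $\psi(0)=1$ and $\hat\psi$ supported in $[-3/8,3/8]$. Define
$$S_V(x)=\psi(V^\alpha x)D_V(x),\qquad U_V(x)=\psi(V^\alpha x+V^\delta)D_V(x),$$
$$f_\Lambda=\Lambda^{-\gamma}\Big(S_\Lambda+\sum_{V\in\mathcal V(\Lambda)}U_V\Big).$$
We claim that for every label $V$,
$$\|S_V-S\|_\infty+\|U_V\|_\infty\lesssim(\log\Lambda/s_V)^{1/2}. \tag{10}$$
For $|x|\le1$, use (9) to replace $D_V$ by $S$. Since $\psi$ is Lipschitz, what remains is $\lesssim V^\alpha|xS(x)|+|\psi(V^\delta)|\lesssim1/s_V$. For $|x|>1$, both factors $\psi$ are $O(1/V)$ and $|S|\le2/\Lambda$. This proves (10).

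Summing a geometric series gives $\|f_\Lambda\|_\infty\lesssim\Lambda^{-\gamma}$. Let $\mathcal F$ be the convex hull of all translates of all the functions $\pm f_\Lambda$. As only large $\Lambda$ are used, $\mathcal F$ is homogeneous.

*Step 3: the endpoint risk.* For $V\in\mathcal V(\Lambda)$, the number $V^\delta$ is at least a fixed positive power of $\Lambda$. So the supremum of $|U_V|$ on $[0,\infty)$ decays faster than any power of $\Lambda$. The terms of $S_\Lambda$ have disjoint spectra, which gives $\|S_\Lambda\|_2^2\lesssim|J_\Lambda|s_\Lambda^{-2}\Lambda^{-\alpha}\lesssim1/\Lambda$. Therefore
$$f_\Lambda(0)\ge\Lambda^{-\gamma}/4,\qquad\int_0^1f_\Lambda^2\lesssim\Lambda^{-2\gamma-1}.$$
Let $\Lambda$ be the first power of $8$ above $Cn^{1/(2\gamma+1)}$, with $C$ large. The two-point bound for $0$ and $f_\Lambda$ gives $R_0(n)\ge cn^{-2\gamma/(2\gamma+1)}$.

*Step 4: the interior kernel.* Let $\chi$ be smooth and even, equal to one on $[-3,3]$ and zero outside $(-4,4)$. For large $V$ define a real kernel $K_V$ by
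$$K_V^\sharp(\xi)=\chi(\xi/V)+\sum_{\Lambda:\,V\in\mathcal V(\Lambda)}\ \sum_{V'\in\mathcal V(\Lambda),\,V'\le V}\ \sum_{\lambda\in\pm J_{V'}(\Lambda)}\chi\Big(\frac{8(\xi-\lambda)}{V^\alpha}\Big)e^{-i(\xi-\lambda)t_{V'}}, \tag{11}$$
where $t_{V'}=0$ for $V'<V$ and $t_V=V^{\delta-\alpha}$.

The spectrum of $f_\Lambda$ lies in the band $\Lambda/2\le|\xi|\le5\Lambda/2$, as do the terms of (11) belonging to $\Lambda$. These bands are disjoint for different $\Lambda$. Within a band the frequencies are $\Lambda^\alpha$ apart. So each cutoff in the triple sum equals one on the spectrum of its own component of $f_\Lambda$, and vanishes on the spectra of all the others. There are three cases.

- If $\Lambda\le V$, then $K_Vf_\Lambda=f_\Lambda$.
- If $\Lambda>V$ and $V\notin\mathcal V(\Lambda)$, then $K_Vf_\Lambda=0$. In this case $\|f_\Lambda\|_\infty\lesssim\Lambda^{-\gamma}\le V^{-\beta'}$.
- If $V\in\mathcal V(\Lambda)$, then $K_V$ reproduces $U_{V'}$ for $V'<V$, turns $U_V$ into $S_V$, and annihilates the other terms.

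In the third case, (10) and (8) give
$$\|f_\Lambda-K_Vf_\Lambda\|_\infty=\Lambda^{-\gamma}\Big\|S_\Lambda-S_V+\sum_{V\le V'<\Lambda}U_{V'}\Big\|_\infty\lesssim\Lambda^{-\gamma}(\log\Lambda)^{1/2}V^{-(1-\alpha)/2}\lesssim V^{-\beta'}.$$
Thus $\|m-K_Vm\|_\infty\lesssim V^{-\beta'}$ for all $m\in\mathcal F$.

Only $O(\log V)$ values of $\Lambda$ occur in (11). Each contributes $O(s_V)$ terms, with disjoint supports of length $V^\alpha$. Hence $\int K_V^2\lesssim V\log V$.

*Step 5: condition (A).* Let $V$ be the last power of $8$ below $n^{1-r}/\log n$, and estimate $m(0)$ by
$$\frac2n\sum_{i=1}^nK_V(X_i)1\{|X_i|\le n^{-w}\}Y_i .$$
Its variance is $\lesssim V\log V/n\lesssim n^{-r}$.

By (11), $K_V$ is a sum of $O(V)$ modulated Schwartz bumps of bounded $L^1$ norm. Each has width $O(V^{-\alpha})$ and is centred within $V^{\delta-\alpha}$ of zero. Since $V^\alpha n^{-w}\ge cV^{2\delta}/\log V$, the $L^1$ norm of $K_V$ outside the window decays faster than any power of $V$. The bias is therefore $\lesssim V^{-\beta'}\lesssim n^{-(1-r)\beta}=n^{-r/2}$, and (A) holds. ∎

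### III. Proof of Theorem 3.

Write KL for Kullback–Leibler divergence, and let $p_m$ be the true density of the responses given the covariates. The chain rule in the order $\pi$ gives
$$2\sigma^2\,\mathrm{KL}(p_m,q_\pi)=\sum_{k=0}^{n-1}E\big[\{\hat m^\pi_k(X_{\pi(k+1)})-m(X_{\pi(k+1)})\}^2\,\big|\,X_1,\dots,X_n\big].$$
The average of this over $\pi$ does not depend on how the observations are labelled. Its expectation may therefore be computed with the original independent labelling. By convexity of KL,
$$2\sigma^2E\,\mathrm{KL}(p_m,q)\le\sum_{k=0}^{n-1}M_k(m). \tag{12}$$

Now condition on the covariates and on $Y_1,\dots,Y_{i-1}$. Since $q>0$, the map $T_i=\sigma\Phi^{-1}\circ Q_i$ is almost surely an increasing bijection of $\mathbb R$. It carries the law $Q_i$ to $N(0,\sigma^2)$. Let $\nu_i$ be the true conditional law of $T_i(Y_i)$. As KL is invariant under bijections,
$$\mathrm{KL}\{\nu_i,N(0,\sigma^2)\}=\mathrm{KL}\{N(m(X_i),\sigma^2),Q_i\}.$$

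Talagrand's (1996) inequality states that $W_2^2\{\nu,N(0,\sigma^2)\}\le2\sigma^2\mathrm{KL}\{\nu,N(0,\sigma^2)\}$ for every law $\nu$, where $W_2$ is the quadratic Wasserstein distance. On the line, $W_2$ is attained by the monotone coupling. Both $T_i(Y_i)$ and the $N(0,\sigma^2)$ variable $Y_i-m(X_i)$ are increasing functions of $Y_i$, and their difference is $m(X_i)-\tilde m_i$. So the conditional mean squared error of $\tilde m_i$ equals $W_2^2\{\nu_i,N(0,\sigma^2)\}$, and is at most
$$2\sigma^2\,\mathrm{KL}\{N(m(X_i),\sigma^2),Q_i\}.$$
Sum over $i$ and take expectations. By the chain rule in the order $1,\dots,n$, the sum of these bounds is the left side of (12). This proves (4). The last assertion follows from $\sum_{1\le k<n}k^{-r}\sim n^{1-r}/(1-r)$. ∎

### IV. Proof of Theorem 4.

We use the relation between drift and relative entropy, as in Föllmer (1985).

**Lemma 2** *Let $Z_t=\int_0^t\vartheta_u\,du+W_t$ on a finite time interval, where $W$ is a cylindrical Brownian motion in a separable Hilbert space and $\vartheta$ is deterministic and square integrable. Let $L_\vartheta=dP_\vartheta/dP_0$. For a predictable process $v$ put $\mathcal E(\vartheta,v)=E_\vartheta\int\|v_t-\vartheta_t\|^2dt$.*

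*(i) For each $v$ there is $L>0$ with $E_0L\le1$ and $2E_\vartheta\log(L_\vartheta/L)\le\mathcal E(\vartheta,v)$ for all $\vartheta$.*

*(ii) For each $L>0$ with $E_0L\le1$ there is $v$ with $\mathcal E(\vartheta,v)\le2E_\vartheta\log(L_\vartheta/L)$ for all $\vartheta$.*

*Proof.* (i) We may assume that $\mathcal E(\vartheta,v)$ is finite for some $\vartheta$. The laws $P_\vartheta$ are equivalent, so $\int\|v\|^2<\infty$ almost surely under each of them. Take $L=\exp(\int\langle v,dZ\rangle-\frac12\int\|v\|^2)$. This is the final value of a positive $P_0$-supermartingale started at one. Under $P_\vartheta$,
$$\log(L_\vartheta/L)=\int\langle\vartheta-v,dW\rangle+\frac12\int\|\vartheta-v\|^2. \tag{13}$$
The stochastic integral has mean zero whenever $\mathcal E(\vartheta,v)$ is finite.

(ii) We may rescale $L$ so that $E_0L=1$. By martingale representation, the positive martingale generated by $L$ is the stochastic exponential of a predictable $v$, with $\int\|v\|^2<\infty$ almost surely. Stop when $\int\|v-\vartheta\|^2$ reaches $j$. By (13), half the expected stopped integral is the divergence between $P_\vartheta$ and $L\,dP_0$ on the stopped $\sigma$-field. This is at most the full divergence. Let $j\to\infty$. ∎

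Apply the lemma first to the real process $Z_x=\sqrt n\,Y(x)$, with $\vartheta=\sqrt n\,m$ and $v=\sqrt n\,\tilde m$. Then $\mathcal E=nB_n(m)$, so (a) and (c) are equivalent.

Apply it next in the Hilbert space $L^2[0,1]$, with $Z_t=tm+W_t$ for $0\le t\le n$. Here $Z_t/t$ is the white noise observation with sample size $t$, and it is sufficient for the path up to time $t$. Taking $v_t=\hat m_t$ gives $\mathcal E=\int_0^nM_t(m)\,dt$.

A statistic $L$ that depends on the path may be replaced by $E_0(L|Z_n)$, which does not increase the divergence. A process $v_t$ that depends on the path may be replaced by its conditional mean given $Z_t$, which is free of $m$ and does not increase the risk. Hence (b) and (c) are equivalent.

For the last assertion, divide $[0,n]$ into short intervals. On the first, estimate by zero. On each of the others, use a nearly minimax estimator for the sample size at its left end. The function $t\mapsto M_t(\mathcal F)$ is bounded and nonincreasing, so the resulting Riemann sums converge to its integral. ∎

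### V. Proof of Theorems 5 and 6.

Let $\Pi$ be the prior with independent coefficients $\theta_k\sim N(0,\tau_k^2)$, where $\sum\tau_k^2<\infty$. Put $L_\Pi=\int L_m\,d\Pi$ and $I=\sum\log(1+n\tau_k^2)$. The formula for the divergence between normal laws gives
$$2D(m,L_\Pi)=I+\sum_k\frac{n(\theta_k^2-\tau_k^2)}{1+n\tau_k^2}. \tag{14}$$
We first show that
$$\Pi(\mathcal F)\ge1/2\quad\text{implies}\quad nB_n(\mathcal F)\ge I-2\sqrt I-2\log2 . \tag{15}$$

Let $\Pi'$ be $\Pi$ conditioned on $\mathcal F$. Under $\Pi$ the sum in (14) has mean zero and variance at most $2I$. So its mean under $\Pi'$ is at least $-2\sqrt I$. For any admissible $L$, Jensen's inequality and $L_{\Pi'}\le2L_\Pi$ give
$$\int\{D(m,L)-D(m,L_\Pi)\}\,d\Pi'\ge-\log E_0(L_{\Pi'}L/L_\Pi)\ge-\log2 .$$
Theorem 4 now gives (15). We shall also use the fact that multiplying all variances by $1-\epsilon$ leaves at least $(1-\epsilon)I$, by concavity of the logarithm.

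*Theorem 5.* Put $\kappa=2\beta+1=1/(1-r)$ and $\tau_k^2=k^{-\kappa}$. At sample size $t$, multiply the $k$th empirical coefficient by $c_k=t\tau_k^2/(1+t\tau_k^2)$. As $(1-c_k)^2$ increases with $k$, summation by parts gives $\sum(1-c_k)^2\theta_k^2\le\sum(1-c_k)^2\tau_k^2$ on $\mathcal B_\beta$. Hence $M_t(\mathcal B_\beta)\le\sum_k(k^\kappa+t)^{-1}\le At^{-r}$. By Theorem 4,
$$nB_n(\mathcal B_\beta)\le\int_0^nM_t(\mathcal B_\beta)\,dt\le\kappa An^{1-r}. \tag{16}$$

For the lower bound, let $Z_k$ be independent standard normal variables. The ratio $\sum_{k\ge j}\tau_k^2Z_k^2/\sum_{k\ge j}\tau_k^2$ is a weighted mean with weights $O(1/j)$. Its fourth central moment is therefore $O(j^{-2})$. So, given $\epsilon>0$, there is $j_0$ such that with probability at least $1/2$ the ratio is at most $1/(1-\epsilon)$ for all $j\ge j_0$.

Take variances $(1-\epsilon)\tau_k^2$ for $k\ge j_0$, and zero for $k<j_0$. This prior gives $\mathcal B_\beta$ mass at least $1/2$, and the omitted coordinates change $I$ by $O(\log n)$. Also
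$$\sum_k\log(1+nk^{-\kappa})\sim n^{1/\kappa}\int_0^\infty\log(1+u^{-\kappa})\,du=\kappa An^{1-r}.$$
Apply (15) and let $\epsilon\to0$. All three members of (16) are then asymptotically equal. Since $M_t(\mathcal B_\beta)$ is monotone in $t$, the monotone density theorem gives $M_n(\mathcal B_\beta)\sim An^{-r}$. ∎

*Theorem 6.* Take $\tau_1=1$. For $k\ge2$ put $1+n\tau_k^2=\max(1,\Xi^{2\beta}/a_k^2)$, where $\Xi$ solves $\sum a_k^2\tau_k^2=C_0^2$. Comparing sums with integrals gives
$$nC_0^2\sim\frac{2\beta\,\Xi^{2\beta+1}}{\pi(2\beta+1)},\qquad I\sim\frac{2\beta\,\Xi}\pi . \tag{17}$$
For $m\in\mathcal S_\beta$,
$$\sum_{k\ge2}\frac{\theta_k^2}{1+n\tau_k^2}\le\Xi^{-2\beta}C_0^2=\sum_{k\ge2}\frac{\tau_k^2}{1+n\tau_k^2}.$$
By (14) and Theorem 4, $nB_n(\mathcal S_\beta)\le I+C_0^2$.

For the lower bound, take $\theta_1=0$ and variances $(1-\epsilon)\tau_k^2$ for $k\ge2$. Since $\max_ka_k^2\tau_k^2\le\Xi^{2\beta}/n\to0$, Chebyshev's inequality shows that the prior mass of $\mathcal S_\beta$ tends to one. By (15), $nB_n(\mathcal S_\beta)\sim I$, and (17) gives the stated formula.

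Finally, let $h_x=\min(h,x)$. By Taylor's formula with integral remainder, the local linear fit at $x\ge1/n$ has bias
$$-\int_0^{h_x}u(1-u/h_x)^3m''(x-u)\,du .$$
Its modulus is at most $\int_0^hu(1-u/h)^3|m''(x-u)|\,du$, with $m$ extended periodically. By Young's inequality, the integrated squared bias is at most $C_0^2h^4/400$. This is attained asymptotically when $m''(x)=\sqrt2C_0\cos2\pi x$.

Since $\int K_0^2=24/5$, the integrated variance is $24/(5nh)+O(n^{-1}\log n)$. The interval $x<1/n$ contributes $O(1/n)$, because $\mathcal S_2$ is uniformly bounded. Substituting $h$ gives the stated risk. ∎
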